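# Minimax rank selection for multilinear principal component analysis of noisy high-dimensional images

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multilinear principal component analysis (MPCA) compresses $n$ noisy $p\times q$ images to $p_0\times q_0$ core matrices. Chung et al. proved that Stein's unbiased risk estimate selects $(p_0,q_0)$ consistently if $p,q$ are fixed, the noise variance $\sigma^2$ is known, and the smallest eigenvalue $c$ of the core covariance exceeds $\sigma^2$. We determine how weak the signal can be. For sub-Gaussian images and $n\gtrsim p+q+x$, we construct an estimator that finds both ranks with probability at least $1-e^{-x}$ as soon as
$$\frac{c}{\sigma^2}\gtrsim\sqrt{\frac{p+x}{nq_0}}+\sqrt{\frac{q+x}{np_0}},$$
and we prove a matching lower bound. The estimator needs neither $\sigma^2$ nor bounds on the ranks. The ranks may be proportional to the dimensions, and no logarithmic factor or condition number is lost. The general form of the result allows singular core covariances. It shows that, up to constants, each rank can be found at the signal level that would be needed if the other principal subspace were known. When one of the two signal conditions holds with a diverging margin, and not too many directions are close to the other, we also obtain the exact constant.

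***Keywords—*** Image Denoising, Minimax Lower Bound, Multilinear Principal Component Analysis, Random Matrix Theory, Rank Selection.

## 1 Introduction

Particle images in cryogenic electron microscopy (cryo-EM) are large and very noisy, so they are usually compressed before being clustered. Chung et al. [1] do this by two-stage dimension reduction (2SDR), in which MPCA [2, 3] first reduces each image to a small core matrix and PCA is then applied to the cores. A row or column direction discarded in the first stage cannot be recovered in the second. The main theorem of [1] accordingly concerns the first stage: it states that a criterion based on Stein's unbiased risk estimate (SURE) selects the two MPCA ranks consistently. The image size is held fixed in that theorem, and every direction of the core must have larger variance than the noise. The 80S ribosome data in [1], on the other hand, have more pixels ($360^2$) than images ($105{,}247$).

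This paper finds the weakest signal at which the two ranks can be selected. Section 1.1 describes the model. Section 1.2 reviews SURE and shows that weaker signals require a different rule, Section 1.3 reviews other work, and Section 1.4 collects probabilistic tools. Section 2 presents the new procedure, its finite-sample guarantee (Theorem 1) and the matching lower bound (Theorem 2). Section 3 treats images with some strong components, for which we give a spectral version of the procedure and an exact threshold (Theorem 3). Section 4 discusses limitations.

### 1.1 The MPCA model and its signal strengths

Let $X_1,\dots,X_n$ be independent copies of the $p\times q$ matrix
$$X=M+S+\mathcal E,\qquad S=AUB^\top. \tag{1.1}$$
Here $M$ is nonrandom, and $A$ and $B$ have $p_0$ and $q_0$ orthonormal columns, with $1\le p_0<p$ and $1\le q_0<q$. The core $U$ and the noise $\mathcal E$ are independent with mean zero, and $\mathrm{Cov}(\mathrm{vec}\,\mathcal E)=\sigma^2I_{pq}$ with $\sigma>0$. We assume that the row and column signal strengths
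$$\lambda=\lambda_{\min}(\mathrm E\,UU^\top),\qquad \xi=\lambda_{\min}(\mathrm E\,U^\top U)$$
are positive, which identifies the ranks. In the *hybrid model* of [1], $\mathrm{Cov}(\mathrm{vec}\,U)$ has some large eigenvalues and all the others equal $c>0$. We use this name for any model with $\mathrm{Cov}(\mathrm{vec}\,U)\succeq cI$.

We identify a subspace with its orthogonal projector $P$, write $|P|$ for its dimension, and put $P^\perp=I-P$, $P_A=AA^\top$, $P_B=BB^\top$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. For subspaces $P\subset\mathbb R^p$ and $Q\subset\mathbb R^q$, define
$$H_1(Q)=\mathrm E(SQS^\top),\quad H_2(P)=\mathrm E(S^\top PS),\quad \Gamma(P,Q)=\mathrm E\|PSQ\|_F^2=\mathrm{tr}\{PH_1(Q)\}.$$
These quantities are additive over orthogonal subspaces. Since $H_1(Q)=A\,\mathrm E(UB^\top QBU^\top)A^\top$, for $\theta\ge0$ we have
$$B^\top QB\succeq\theta I\quad\Longrightarrow\quad H_1(Q)\succeq\theta H_1(I_q)\succeq\theta\lambda P_A. \tag{1.2}$$
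In the hybrid model the same formula gives
$$H_1(Q)\succeq c\,\mathrm{tr}(QP_B)\,P_A. \tag{1.3}$$
Every statement about rows has a column version, obtained by transposing the images. In particular, $\lambda\ge cq_0$ and $\xi\ge cp_0$ in the hybrid model.

Call a random vector *$K$-standard* if its coordinates $z_j$ are independent with mean 0, variance 1 and $\mathrm E\exp(z_j^2/K^2)\le2$. The high-dimensional results use the following condition.

**Condition (A).** $\mathrm{vec}\,U=\Lambda\zeta$ for a nonrandom matrix $\Lambda$, and $(\zeta,\mathrm{vec}\,\mathcal E/\sigma)$ is $K$-standard.

Every Gaussian model satisfies (A) with $K=2$, whatever its core covariance. Throughout, $C$ denotes a constant that depends only on $K$ and may change from line to line.

### 1.2 Rank selection by SURE

Tu et al. [4] derived the degrees of freedom of MPCA, which Chung et al. [1] use as follows. Let $(\hat A_u,\hat B_u)$ be a least-squares MPCA fit with ranks $p_u\ge p_0$ and $q_u\ge q_0$. Let $\hat\lambda_i$ be the ordered eigenvalues of $n^{-1}\sum_j(X_j-\bar X)P_{\hat B_u}(X_j-\bar X)^\top$, and let $\hat A_k$ contain its first $k$ eigenvectors. Define $\hat\xi_i$ and $\hat B_l$ by transposition. Up to an additive constant, the criterion to be minimized is
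$$\mathrm{SURE}(k,l)=-\frac1n\sum_{j=1}^n\|\hat A_k^\top(X_j-\bar X)\hat B_l\|_F^2+\frac{2\sigma^2}{n}\Big\{(n-1)kl+\sum_{i\le k<j}\frac{\hat\lambda_i+\hat\lambda_j}{\hat\lambda_i-\hat\lambda_j}+\sum_{i\le l<j}\frac{\hat\xi_i+\hat\xi_j}{\hat\xi_i-\hat\xi_j}\Big\}.$$
The theorem in [1, Section 2.1] asserts consistency of the minimizer for fixed $p,q$ when $c>\sigma^2$. The level $\sigma^2$ cannot be lowered for this criterion.

**Proposition 1.** *Fix a model (1.1) with $p_0\ge2$ in which $\lambda$ is a simple eigenvalue of $\mathrm E\,UU^\top$. If $\lambda<q_0\sigma^2$, the probability that SURE selects $(p_0,q_0)$ tends to 0 as $n\to\infty$.*

*Proof.* The least-squares fit maximizes $n^{-1}\sum_j\|P(X_j-\bar X)Q\|_F^2$ over $|P|=p_u$, $|Q|=q_u$. This function converges uniformly to $\Gamma(P,Q)+\sigma^2p_uq_u$, whose maximizers are the pairs with $P\supset P_A$ and $Q\supset P_B$. By compactness, the matrices defining $\hat\lambda_i$ and $\hat\xi_i$ converge to $H_1(I_q)+q_u\sigma^2I$ and $H_2(I_p)+p_u\sigma^2I$. The first limit has eigenvalue gaps after positions $p_0-1$ and $p_0$, so the corresponding sums of ratios are $O_P(1)$. Hence
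$$\mathrm{SURE}(p_0-1,q_0)-\mathrm{SURE}(p_0,q_0)\ \xrightarrow{P}\ (\lambda+q_0\sigma^2)-2q_0\sigma^2<0.\qquad\square$$

For any $c<\sigma^2$, the proposition applies to a core with independent entries whose variance is $c$ in the last row and larger elsewhere.

### 1.3 Rank selection for PCA and matrix factor models

For vector data, Cai et al. [5] found the minimax boundary for rank detection in spiked covariance models. For a single spike, the exact boundary is the eigenvalue transition of Baik et al. [6]; see Onatski et al. [7] and Perry et al. [8]. Ben Arous et al. [9] studied this transition for the very long matrices that arise from unfolding a tensor.

For matrix and tensor data of fixed size with Gaussian noise, Radojičić et al. [10] proved that a data augmentation estimator is consistent whenever $\lambda,\xi>0$. Thus it is already known that $c>\sigma^2$ can be dropped in fixed dimension. In growing dimension, Chen and Fan [11] and Yu et al. [12] proved consistency of eigenvalue-ratio estimators for a fixed number of pervasive factors, which corresponds to $\lambda,\xi\asymp pq\sigma^2$. Han et al. [13] allow weak factors and diverging ranks, using lagged autocovariances and iterative projection, and Chen and Lam [14] treat weak factors by pre-averaging. These papers permit forms of dependence that (A) excludes. They give sufficient conditions for particular estimators. To our knowledge, the minimax signal level for selecting both ranks in (1.1) has not been determined before.

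Two standard arguments give benchmarks. The noise eigenvalues of the unfolded covariance $n^{-1}\sum_j(X_j-\bar X)(X_j-\bar X)^\top$ have spread of order $\sigma^2\sqrt{pq/n}$, so counting its outliers needs $\lambda$ of that order. Alternatively one can search over all subspaces, as Zhang and Xia [15] do for tensor denoising with known ranks. Bounding the noise in one row direction uniformly over all $q_0$-dimensional column spaces costs $\sigma^2(\sqrt{pq_0/n}+q_0\sqrt{q/n})$. We show that the correct level is $\sigma^2\sqrt{pq_0/n}$. For $p=q$ and $p_0=q_0=\sqrt p$, this is smaller than both benchmarks by a factor $p^{1/4}$.

### 1.4 Concentration inequalities

The Hanson–Wright inequality [16] states that, for a $K$-standard vector $z$, a symmetric matrix $R$ and $u>0$,
$$\mathrm P\{|z^\top Rz-\mathrm{tr}R|>C(\|R\|_F\sqrt u+\|R\|u)\}\le2e^{-u}. \tag{1.4}$$
We combine it with the fact that there is a set of at most $9^p$ unit vectors $v\in\mathbb R^p$ such that $\|R\|\le2\max_v|v^\top Rv|$ for every symmetric $p\times p$ matrix $R$ [17, Chapter 4].

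The next lemma keeps condition numbers out of our results. Covering and sketching bounds of this kind for polynomial images were developed by Zhang and Kileel [18]. We include a short derivation of the form we need.

**Lemma 1.** *Let $\phi:\mathbb R^d\to\mathbb R^m$ have polynomial coordinates of degree at most 4. Let $z\in\mathbb R^m$ be $K$-standard, let $Z$ have $N$ independent $K$-standard rows, and let $u\ge1$. Each of the following holds with probability at least $1-2e^{-u}$, simultaneously for all $\theta\in\mathbb R^d$:*
$$|\langle z,\phi(\theta)\rangle|\le C\sqrt{d+u}\,\|\phi(\theta)\|,\qquad \|Z\phi(\theta)\|\ge(\sqrt N-C\sqrt{d+u})\|\phi(\theta)\|.$$

*Proof.* By Warren's theorem, in the form given in [19], $j\ge d$ polynomials of degree at most 4 in $d$ variables have at most $(32ej/d)^d$ sign patterns. Since $320e<2^{10}$, the half-spaces $\{g:\langle g,\phi(\theta)\rangle>0\}$ have VC dimension less than $10d$. Under any probability measure, a class of VC dimension at most $v$ has at most $(2/\epsilon)^{Cv}$ members whose pairwise symmetric differences have measure at least $\epsilon$ [17, Theorem 8.3.18].

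Under the standard Gaussian measure, the symmetric difference of half-spaces with unit normals $t,t'$ has measure $\angle(t,t')/\pi\ge\|t-t'\|/\pi$. Therefore the set $\Phi$ of unit vectors $\phi(\theta)/\|\phi(\theta)\|$ has $\epsilon$-covering number $\mathcal N(\epsilon)\le(C/\epsilon)^{Cd}$, and $J=\int_0^2\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon\le C\sqrt d$.

Dudley's inequality [17, Section 8.1] gives $\sup_\Phi|\langle z,t\rangle|\le C(J+\sqrt u)$ with the stated probability, and bounds the Gaussian width $w(\Phi)$ by $CJ$. By Liaw et al. [20, Theorem 1.4], $\sup_\Phi|\,\|Zt\|-\sqrt N|\le C\{w(\Phi)+\sqrt u\}$ with probability at least $1-e^{-u}$. $\square$

## 2 Rank selection at the minimax signal level

If $B$ were known, we would count the large eigenvalues of the row covariance of the projected images $X_iB$. By (1.2), it is enough to have a subspace $Q$, independent of those images, with $|Q|=O(q_0)$ and $B^\top QB\succeq I/2$. The difficulty is that $Q$ must cover *every* direction of $B$, since one missed column direction may carry all the signal of some row direction. Projecting and re-estimating alternately, as in [12, 13], is natural, but giving each round an equal share of the sample loses a factor that grows with the number of rounds.

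We avoid this loss as follows. A screening step removes the smallest subspaces that leave a residual resembling noise, in the spirit of Donoho's one-sided inference [21]. A completion step then enlarges these subspaces, projecting in each round only onto the directions added in the previous round. Screening forces the numbers of added directions to decrease geometrically, so the rounds can use geometrically decreasing shares of the sample.

### 2.1 Implementation and theory

Fix a confidence parameter $x\ge2$ and a tuning constant $L$, and put
$$a=\frac{p+x}{n},\qquad b=\frac{q+x}{n},\qquad \rho(k,l)=k\sqrt{al}+l\sqrt{bk}.$$
The differences $Y_i=(X_{2i}-X_{2i-1})/\sqrt2$ follow (1.1) with $M=0$ and unchanged covariances, and they satisfy (A) with $\sqrt2K$ in place of $K$. Form three disjoint groups I, II, III, each of $N=\lfloor n/6\rfloor$ differences. Inside group II take disjoint blocks $t=1,\dots,T$ of sizes $N_t=\lfloor2^{-t}N\rfloor$, where $T=2+\lfloor\log_{64}(p\vee q)\rfloor$.

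For a group or block $\mathcal B$ of size $m$, and the variance estimate $\hat\sigma^2$ of Step 1, let
$$\hat H_1^{\mathcal B}(Q)=\frac1m\sum_{i\in\mathcal B}Y_iQY_i^\top-\hat\sigma^2|Q|I_p,\qquad \hat H_2^{\mathcal B}(P)=\frac1m\sum_{i\in\mathcal B}Y_i^\top PY_i-\hat\sigma^2|P|I_q.$$
Write $\mathrm{Eig}(R,\tau)$ for the span of the eigenvectors of $R$ with eigenvalues greater than $\tau$, and set
$$\mathrm{Row}^{\mathcal B}(Q)=\mathrm{Eig}\big(\hat H_1^{\mathcal B}(Q),L\hat\sigma^2\sqrt{a|Q|}\big),\qquad \mathrm{Col}^{\mathcal B}(P)=\mathrm{Eig}\big(\hat H_2^{\mathcal B}(P),L\hat\sigma^2\sqrt{b|P|}\big).$$

- **Step 1 (variance).** If $p\le q$, let $\hat\sigma^2$ be the smallest eigenvalue of $(Nq)^{-1}\sum_{i\in\mathrm I}Y_iY_i^\top$. If $p>q$, use the transposed version. A similar estimate is considered in fixed dimension in [10].
- **Step 2 (screening).** Let $P_0$ be a subspace of $\mathbb R^p$ of smallest dimension such that
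$$\mathrm{tr}\{V\hat H_1^{\mathrm I}(W)\}\le L\hat\sigma^2\rho(|V|,|W|) \tag{2.1}$$
for all subspaces $V\perp P_0$ and all $W\subset\mathbb R^q$. Let $Q_0$ be a subspace of $\mathbb R^q$ of smallest dimension such that (2.1) holds for all $V\subset\mathbb R^p$ and all $W\perp Q_0$.
- **Step 3 (completion).** Put $F_0=P_0$ and $G_0=Q_0$. For $t=1,\dots,T$, use block $t$ to compute
$$F_t=\mathrm{Eig}\big(P_{t-1}^\perp\hat H_1^{t}(G_{t-1})P_{t-1}^\perp,\ 4^tL^2\hat\sigma^2\sqrt{a|G_{t-1}|}\big),\qquad P_t=P_{t-1}+F_t,$$
$$G_t=\mathrm{Eig}\big(Q_{t-1}^\perp\hat H_2^{t}(F_{t-1})Q_{t-1}^\perp,\ 4^tL^2\hat\sigma^2\sqrt{b|F_{t-1}|}\big),\qquad Q_t=Q_{t-1}+G_t.$$
- **Step 4 (counting).** Report $\hat p_0=|\mathrm{Row}^{\mathrm{III}}(Q_T)|$ and $\hat q_0=|\mathrm{Col}^{\mathrm{III}}(P_T)|$.

In Step 2 the whole space is always admissible. The constraints are closed and the sets of subspaces are compact, so the minimizers can be chosen measurably.

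The analysis uses three lemmas. The procedure is scale invariant, so **we take $\sigma=1$ in the lemmas and in all remaining proofs**. The lemmas assume (A).

**Lemma 2.** *Let $Q$ be nonrandom with $|Q|=l\ge1$, let $u\ge p$, and put $\Delta=m^{-1}\sum_{i=1}^mY_iQY_i^\top-lI-H_1(Q)$. Each of the following holds with probability at least $1-2e^{-u}$.*

*(a) If $u\le m$, then $\pm\Delta\preceq C\sqrt{u/m}\,\{H_1(Q)+\sqrt l\,I\}$.*

*(b) If $V$ is nonrandom and $\Gamma(v,w)\le1$ for all lines $v\subset V$ and $w\subset\mathbb R^q$, then $\|V\Delta V\|\le C(\sqrt{lu/m}+u/m)$.*

*The same is true with $\sum_{i=1}^{m+1}(X_i-\bar X)Q(X_i-\bar X)^\top$ in place of $\sum_{i=1}^mY_iQY_i^\top$, where $\bar X$ is the mean of these $m+1$ images. The restriction $p_0<p$ is not needed.*

*Proof.* For $v\in\mathbb R^p$, the vector $QY_i^\top v$ is a linear image of a $\sqrt2K$-standard vector, with covariance $\Sigma_v=\|v\|^2Q+Q\,\mathrm E(S^\top vv^\top S)Q$. Hence $\sum_i\|QY_i^\top v\|^2$ is a quadratic form whose matrix has Frobenius norm $\sqrt m\|\Sigma_v\|_F$ and spectral norm $\|\Sigma_v\|$. By (1.4), with probability at least $1-2e^{-4u}$,
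$$|v^\top\Delta v|\le C\big(\|\Sigma_v\|_F\sqrt{u/m}+\|\Sigma_v\|u/m\big).$$
For (a), put $J=H_1(Q)+\sqrt l\,I$. Then $\|\Sigma_v\|\le\|\Sigma_v\|_F\le v^\top Jv$. Apply the net of Section 1.4 to $J^{-1/2}\Delta J^{-1/2}$, noting that $9^pe^{-4u}\le e^{-u}$. For (b), unit vectors $v\in V$ have $\|\Sigma_v\|\le2$ and $\|\Sigma_v\|_F\le2\sqrt l$, and we apply the net within $V$. For centered images, the factor $I_m$ in the matrix of the quadratic form is replaced by a projector of rank $m$, which changes neither norm. $\square$

From now on $n\ge D(p+q+x)$ for a sufficiently large constant $D$. Suppose $p\le q$, and apply Lemma 2(a) to group I with $Q=I_q$ and $u=10(p+x)$. As $H_1(I_q)$ is singular and nonnegative definite, we get $|\hat\sigma^2-1|\le C\sqrt{a/q}$. Moreover $a/q\le b/p$ when $p\le q$. The case $p>q$ is symmetric, so with probability at least $1-2e^{-10(1+x)}$,
$$|\hat\sigma^2-1|\le C\min\{\sqrt{a/q},\sqrt{b/p}\}. \tag{2.2}$$
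In particular $1/2\le\hat\sigma^2\le2$, and $l|\hat\sigma^2-1|\le C\sqrt{al}$ for all $l\le q$.

**Lemma 3.** *Write $Y_i=S_i+\mathcal E_i$ for the signal and noise parts of the differences in group I. With probability at least $1-e^{-x}/4$, all subspaces $V,W$, of all dimensions $k,l$, satisfy*
$$\Big|\frac1N\sum_i\|V\mathcal E_iW\|_F^2-kl\Big|\le C\rho(k,l), \tag{2.3}$$
$$\frac1N\sum_i\|VY_iW\|_F^2-kl\ge\frac14\Gamma(V,W)-C\rho(k,l). \tag{2.4}$$

*Proof.* Fix $k,l\ge1$ and put $d_{kl}=(p+x)k+(q+x)l=n(ak+bl)$. Let $\mathcal S_k$ be the set of symmetric $p\times p$ matrices of rank at most $k$ and norm at most 1. Each member is a product $FG^\top$ of $p\times k$ matrices of norm at most 1. By the volume bound for nets of a unit ball, $\mathcal S_k$ therefore contains a $1/8$-net, in spectral norm, of size at most $e^{Cpk}$. Take a similar net for $q\times q$ matrices of rank at most $l$.

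The difference between a member of $\mathcal S_k$ and its nearest net point is $1/8$ times a sum of two members. Consequently the supremum of the absolute value of the bilinear form
$$f(V,W)=N^{-1}\sum_i\mathrm{tr}(V\mathcal E_iW\mathcal E_i^\top)-\mathrm{tr}V\,\mathrm{tr}W$$
is at most twice its maximum over the two nets. Apply (1.4) with $R=I_N\otimes W\otimes V$ and $u$ a large multiple of $d_{kl}$. Outside an event of probability $2e^{-10d_{kl}}$,
$$\sup|f|\le C\{\sqrt{kl(ak+bl)}+ak+bl\}\le C\rho(k,l),$$
where we used $a,b\le1$. This is (2.3).

Next condition on the cores. Apply the first part of Lemma 1 to the map $(F,G)\mapsto(FF^\top S_iGG^\top)_{i\le N}$, which has degree 4 in $pk+ql$ variables. Outside an event of probability $2e^{-10d_{kl}}$, we obtain
$$\frac2N\Big|\sum_i\langle VS_iW,\mathcal E_i\rangle\Big|\le\frac{C\sqrt{d_{kl}}}{N}\Big(\sum_i\|VS_iW\|_F^2\Big)^{1/2}\le\frac1{2N}\sum_i\|VS_iW\|_F^2+C\rho(k,l).$$

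Finally, for vectors $v,w$ we have $v^\top S_iw=\langle\zeta_i,\phi(v,w)\rangle$ with $\phi(v,w)=\Lambda^\top(B^\top w\otimes A^\top v)$. The second part of Lemma 1, with $u=10(1+x)$, gives
$$N^{-1}\sum_i(v^\top S_iw)^2\ge\tfrac12\mathrm E(v^\top Sw)^2\quad\text{for all }v,w.$$
Summing over orthonormal bases of $V$ and $W$ yields $N^{-1}\sum_i\|VS_iW\|_F^2\ge\Gamma(V,W)/2$. Expanding $\|V(S_i+\mathcal E_i)W\|_F^2$ now proves (2.4). The failure probabilities, summed over $k,l\ge1$, total less than $e^{-x}/4$. $\square$

**Lemma 4.** *Let $L$ be sufficiently large, depending only on $K$. Suppose that (2.2) holds, and that the inequality of Lemma 2(a) holds for a subspace $Q$ on a group $\mathcal B$ with $u=10(p+x)$. Then $R=\mathrm{Row}^{\mathcal B}(Q)$ has the following properties.*

*(a) $|R|\le p_0$, and $|R|$ is at least the number of eigenvalues of $H_1(Q)$ that exceed $6L\sqrt{a|Q|}$.*

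*(b) $\|P_A^\perp R\|^2\le1/2$. If $|R|=p_0$ and $H_1(Q)\succeq\mu P_A$ with $\mu>0$, then $\|P_A^\perp R\|^2\le C\sqrt{a|Q|}/\mu$.*

*Proof.* If $Q=0$ then $R=0$, so suppose $Q\ne0$. With $\delta=C\sqrt{a|Q|}$ and $\hat H=\hat H_1^{\mathcal B}(Q)$, the assumptions give
$$\tfrac12H_1(Q)-\delta I\preceq\hat H\preceq\tfrac32H_1(Q)+\delta I.$$
The threshold defining $R$ lies between $4\delta$ and $2L\sqrt{a|Q|}$, so (a) follows by comparing ordered eigenvalues.

Let $\hat\mu$ be the smallest retained eigenvalue. Since $\hat H+\delta I\succeq0$, we have $\hat H+\delta I\succeq(\hat\mu+\delta)R$. Multiplying on both sides by $P_A^\perp$ gives $(\hat\mu+\delta)\|P_A^\perp R\|^2\le2\delta$. Now use $\hat\mu>4\delta$ for the first claim in (b), and $\hat\mu+\delta\ge\mu/2$ for the second. $\square$

**Theorem 1.** *Assume (1.1) and (A). There is $L_0$, depending only on $K$, such that for every $L\ge L_0$ the following holds with a constant $D$ depending only on $K$ and $L$. Let $x\ge2$ and $n\ge D(p+q+x)$. With probability at least $1-e^{-x}$, we have $\hat p_0\le p_0$ and $\hat q_0\le q_0$, and both are equalities if*
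$$\lambda\ge D\sigma^2\sqrt{\frac{q_0(p+x)}{n}},\qquad \xi\ge D\sigma^2\sqrt{\frac{p_0(q+x)}{n}}. \tag{2.5}$$

*Proof.* We show that screening bounds the signal left outside $P_0$ and $Q_0$, and that this bound makes Step 3 contract. The same bound then rules out missed directions. Throughout, $L\ge108$ is large compared with the constants $C$, and $D\ge2000L^2$ is large enough for the lemmas.

*(i) Screening.* Work on the event (2.2)–(2.4), which depends only on group I. If $V\perp P_A$, then $VY_i=V\mathcal E_i$, so (2.2) and (2.3) imply (2.1) for every $W$. Thus $P_A$ is admissible in Step 2, and likewise $P_B$. Hence $|P_0|\le p_0$ and $|Q_0|\le q_0$.

Conversely, if a pair $(V,W)$ satisfies (2.1), then (2.2) and (2.4) give $\Gamma(V,W)/4\le(2L+C)\rho(|V|,|W|)$. Therefore
$$\Gamma(V,W)\le12L\,\rho(|V|,|W|)\quad\text{whenever }V\perp P_0\text{ or }W\perp Q_0. \tag{2.6}$$
For two lines, the right side is $12L(\sqrt a+\sqrt b)\le1$.

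*(ii) One round of completion.* Write $k_t=|F_t|$, $l_t=|G_t|$ and $\tau_t=4^tL^2\hat\sigma^2\sqrt{al_{t-1}}$. Since $2^T\le4(p\vee q)^{1/6}\le N$, we have $N_t\ge2^{-t-1}N$.

Condition on group I and on blocks $1,\dots,t-1$. By (2.6), Lemma 2(b) applies to block $t$ with $V=P_{t-1}^\perp$, $Q=G_{t-1}$ and $u=10\cdot2^t(p+x)$. Here $u/N_t\le C4^ta$. Using (2.2) as well, we get
$$\big\|P_{t-1}^\perp\{\hat H_1^t(G_{t-1})-H_1(G_{t-1})\}P_{t-1}^\perp\big\|\le C4^t\sqrt{al_{t-1}}\le\tau_t/2. \tag{2.7}$$
This is trivial if $l_{t-1}=0$, in which case $F_t=0$. The probability that (2.7) or its column version fails in some round is at most $4\sum_{t\ge1}e^{-10\cdot2^t(1+x)}<e^{-x}/4$. Otherwise, the definition of $F_t$ implies that for unit vectors $v$,
$$v^\top H_1(G_{t-1})v>\tau_t/2\ \text{ if }v\in F_t,\qquad v^\top H_1(G_{t-1})v\le3\tau_t/2\ \text{ if }v\perp P_t. \tag{2.8}$$

*(iii) Contraction.* As $H_1(G_{t-1})$ has rank at most $p_0$, the first part of (2.8) gives $k_t\le p_0$. Summing it over a basis of $F_t$, and using (2.6), gives
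$$L^2k_t\sqrt{al_{t-1}}\le\Gamma(F_t,G_{t-1})\le12L\big(k_t\sqrt{al_{t-1}}+l_{t-1}\sqrt{bk_t}\big).$$
Since $L\ge108$, this and its column version imply
$$64\,ak_t\le bl_{t-1},\qquad 64\,bl_t\le ak_{t-1}.$$
The factors $a$ and $b$ cancel over two rounds, so $k_t\le64^{-2}k_{t-2}$. Starting from $k_0,k_1\le p_0$, we obtain $k_t\le64^{1-t}p_0$, and similarly $l_t\le64^{1-t}q_0$. By the choice of $T$, it follows that $k_T=l_T=0$. With $P=P_T$ and $Q=Q_T$, we also have
$$|P|\le3p_0,\qquad |Q|\le3q_0. \tag{2.9}$$

Now $Q=G_0+\dots+G_{T-1}$ is an orthogonal sum, and
$$\sum_{t=1}^T\tfrac32\tau_t\le3L^2\sqrt{aq_0}\sum_{t\ge1}4^t8^{2-t}=192L^2\sqrt{aq_0}.$$
Adding the second part of (2.8) over the rounds therefore gives
$$\|P^\perp H_1(Q)P^\perp\|\le192L^2\sqrt{aq_0},\qquad \|Q^\perp H_2(P)Q^\perp\|\le192L^2\sqrt{bp_0}. \tag{2.10}$$
No signal condition has been used so far.

*(iv) Missed directions.* We prove slightly more than is needed here, for use in Section 3.2. Suppose that $\xi\ge D\sqrt{bp_0}$, and that at most $s$ eigenvalues of $\mathrm E\,UU^\top$ are below $D\sqrt{aq_0}$. Condition (2.5) is the case $s=0$. Define
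$$V=\mathrm{Eig}(P^\perp P_AP^\perp,\tfrac12),\qquad W=\mathrm{Eig}(Q^\perp P_BQ^\perp,\tfrac12),$$
and put $k=|V|\le p_0$, $l=|W|\le q_0$. Then $V\perp P$, $\mathrm{tr}(VP_A)\ge k/2$ and $\|(P+V)^\perp A\|^2\le1/2$, with the same facts for $W$. Hence
$$A^\top(P+V)A\succeq I/2,\qquad B^\top(Q+W)B\succeq I/2. \tag{2.11}$$

We claim that $k\le4s$. By (1.2), (2.11), (2.10) and (2.6),
$$\Gamma(V,I_q)\le2\Gamma(V,Q)+2\Gamma(V,W)\le408L^2k\sqrt{aq_0}+24L\sqrt{kq_0}\sqrt{bl}.$$
On the other hand, $H_1(I_q)\succeq D\sqrt{aq_0}\,(P_A-\Pi)$ for a projector $\Pi$ of rank at most $s$. If $k>4s$, it follows that
$$\Gamma(V,I_q)\ge D\sqrt{aq_0}\,(k/2-s)\ge500L^2k\sqrt{aq_0}.$$
Comparing the two bounds gives $2\sqrt{ak}\le\sqrt{bl}$. The column version of this argument has no exceptional eigenvalues, so it gives $2\sqrt{bl}\le\sqrt{ak}$ in all cases, trivially so when $l=0$. These two inequalities are incompatible with $k>0$. Thus $k\le4s$. When $s=0$, we conclude that $k=0$ and then $l=0$.

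*(v) Counting.* Group III is independent of $(P,Q)$. So Lemma 4 applies to both counts in Step 4, outside a further event of probability at most $4e^{-10(1+x)}$. It gives $\hat p_0\le p_0$ and $\hat q_0\le q_0$.

Under (2.5) we have $V=0$ and $W=0$, so (2.11) and (1.2) give $H_1(Q)\succeq(\lambda/2)P_A$. By (2.9), $\lambda/2>6L\sqrt{a|Q|}$, and hence $\hat p_0=p_0$. In the same way $\hat q_0=q_0$. The failure probabilities total less than $e^{-x}$. $\square$

If $\sigma^2$ is known, Step 1 can be omitted, and the proof then also covers $p_0=p$ or $q_0=q$. The following corollary compares Theorem 1 directly with the theorem of [1].

**Corollary.** *(a) In the hybrid model, (2.5) may be replaced by*
$$\frac c{\sigma^2}\ge D\max\left\{\sqrt{\frac{p+x}{nq_0}},\sqrt{\frac{q+x}{np_0}}\right\}. \tag{2.12}$$

*(b) Fix a model (1.1) with finite fourth moments, not necessarily satisfying (A). If $L$ is a sufficiently large constant, $x\to\infty$ and $x/n\to0$, then $\mathrm P(\hat p_0=p_0,\ \hat q_0=q_0)\to1$.*

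*Proof.* Part (a) follows from $\lambda\ge cq_0$ and $\xi\ge cp_0$. In (b) there is a fixed number of groups and blocks, each of size proportional to $n$. On each of them, the sample second-moment matrices of $\mathrm{vec}\,Y_i$ and $\mathrm{vec}\,\mathcal E_i$ have error $O_P(n^{-1/2})=o_P(\sqrt{x/n})$. So the inequalities taken from Lemmas 2 and 3 hold with $C=1$, simultaneously for all subspaces, with probability tending to 1. The rest of the proof of Theorem 1 is deterministic, and (2.5) holds for large $n$. $\square$

### 2.2 Optimality of the signal conditions

Let $2\le p_0\le p/2$ and $\kappa\ge c>0$, and put $d=p-p_0+1$. We define a finite family $\mathcal F(c,\kappa)$ of Gaussian models that share $M=0$, $\sigma^2$ and $B$. The null member has ranks $(p_0-1,q_0)$, loading matrix $A=(e_1,\dots,e_{p_0-1})$ and independent $N(0,\kappa)$ core entries. For each $v\in\{\pm d^{-1/2}\}^d$ there is a member of ranks $(p_0,q_0)$. It is obtained by appending to $A$ the column with $v$ in its last $d$ coordinates and zeros elsewhere, and appending to $U$ a row of independent $N(0,c)$ entries.

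Every member satisfies $\mathrm{Cov}(\mathrm{vec}\,U)\succeq cI$, $\lambda\ge cq_0$ and $\xi\ge(p_0-1)\kappa$. The proof below applies to this family the second-moment method for spiked covariance matrices, as in [5, 8].

**Theorem 2.** *Suppose $x\ge2$, $nq_0\ge p+x$ and $c\le\frac14\sigma^2\sqrt{(p+x)/(nq_0)}$. For every $\kappa\ge c$, every estimator of the row rank has error probability greater than $e^{-x}$ under some member of $\mathcal F(c,\kappa)$.*

*Proof.* The members differ only in the law of the last $d$ rows of the matrices $X_iB$, which are independent of the rest of the data. These rows provide $nq_0$ independent vectors in $\mathbb R^d$, with law $N(0,I)$ under the null member and $N(0,I+cvv^\top)$ under member $v$.

Let $\mathcal L$ be the likelihood ratio of the uniform mixture over $v$ to the null member. If an estimator has error probability at most $\delta$ throughout the family, the Cauchy–Schwarz inequality applied to the event that it equals $p_0$ gives
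$$(1-\delta)^2\le\delta\,\mathrm E_0\mathcal L^2. \tag{2.13}$$

For one vector $y$, the likelihood ratio of member $v$ is $(1+c)^{-1/2}\exp\{c(v^\top y)^2/(2+2c)\}$. For $c<1$, Gaussian integration gives
$$\mathrm E_0\mathcal L^2=\mathrm E(1-c^2r^2)^{-nq_0/2}\le\mathrm Ee^{\gamma r^2/2},\qquad \gamma=\frac{nq_0c^2}{1-c^2},$$
where $r=v^\top v'$ for independent uniform $v,v'$. Thus $r$ is an average of $d$ independent signs, so $|r|\le1$ and $\mathrm Ee^{hr}\le e^{h^2/(2d)}$. Writing $e^{\gamma r^2/2}=\mathrm E_ge^{\sqrt\gamma rg}$ with $g\sim N(0,1)$, we obtain
$$\mathrm E_0\mathcal L^2\le e^{\gamma/2},\qquad\text{and}\qquad \mathrm E_0\mathcal L^2\le(1-\gamma/d)^{-1/2}\ \text{ if }\gamma<d. \tag{2.14}$$

Our assumptions give $c^2\le1/16$ and $\gamma\le(p+x)/15\le(2d+x)/15$. Hence $\mathrm E_0\mathcal L^2<2$ if $x\le d$, and $\mathrm E_0\mathcal L^2\le e^{x/10}$ if $x>d$. Both bounds are less than $e^x-2$, whereas (2.13) with $\delta=e^{-x}$ requires $\mathrm E_0\mathcal L^2>e^x-2$. $\square$

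Thus the constant $D$ in the first condition of (2.5) cannot be replaced by $1/4$, even if $M$, $\sigma^2$ and $B$ are known and $\xi$ is arbitrarily large. The second condition follows by transposition. For $2\le p_0\le p/2$, $2\le q_0\le q/2$ and $n\ge D(p+q+x)$, conditions (2.5) and (2.12) therefore have the minimax order in the sample size, the dimensions, the ranks and the error probability simultaneously.

## 3 Images with strong components

### 3.1 A spectral procedure for the hybrid model

Step 2 searches over subspaces. In the hybrid model it can be avoided when some column directions are visible in the unfolded covariance. Following the projection idea of [12, 13], use Step 1 and three eigendecompositions:
$$Q'=\mathrm{Col}^{\mathrm I}(I_p),\qquad P'=\mathrm{Row}^{\mathrm{II}}(Q'),\qquad Q''=\mathrm{Col}^{\mathrm{III}}(P').$$

**Proposition 2.** *Assume the hybrid model and (A), with $L,D,x,n$ as in Theorem 1. Suppose that at least $j\ge1$ eigenvalues of $\mathrm E\,U^\top U$ exceed $D\sigma^2\sqrt{bp}$, and that $c\ge D\sigma^2\max\{\sqrt{a/j},\sqrt{b/p_0}\}$. Then $(|P'|,|Q''|)=(p_0,q_0)$ with probability at least $1-e^{-x}$.*

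*Proof.* Each input subspace is independent of the group to which it is applied. Hence Lemma 4 applies to all three steps with the stated probability. It gives $l=|Q'|\ge j$ and $\mathrm{tr}(Q'P_B)\ge l/2$. By (1.3), $H_1(Q')\succeq(cl/2)P_A$, and $cl/2>6L\sqrt{al}$. So $|P'|=p_0$ and $\mathrm{tr}(P'P_A)\ge p_0/2$. Then $H_2(P')\succeq(cp_0/2)P_B$ with $cp_0/2>6L\sqrt{bp_0}$, which gives $|Q''|=q_0$. $\square$

The minimax order (2.12) is therefore attained in polynomial time whenever a fixed fraction of the column directions is strong.

### 3.2 The exact threshold

Call a sequence of models *regular* if it satisfies (A) with a fixed $K\ge2$, has Gaussian noise, and meets two further requirements. First,
$$(p+q)/n\to0,\qquad p_0/p\to0,\qquad q_0/q\to0. \tag{3.1}$$
Second, for some $\omega_n\to\infty$ and some integers $s=s_n\ge0$, at most $s$ eigenvalues of $\mathrm E\,UU^\top$ are below $\omega_n\sigma^2\sqrt{pq_0/n}$, and
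$$\xi\ge\omega_n\sigma^2\big(\sqrt{qp_0/n}+s\sqrt{p/n}\big). \tag{3.2}$$
The choice $s=p_0$ places no restriction on the row eigenvalues. If $s=O(\sqrt{qp_0/p})$, then (3.2) only asks that $\xi$ exceed its minimax order by a diverging factor, however slowly it diverges.

**Theorem 3.** *Let $0<\epsilon<1$.*

*(a) There is an estimator of $(p_0,q_0)$, depending only on $\epsilon$ and $K$, that is consistent along every regular sequence with $\lambda\ge(1+\epsilon)\sigma^2\sqrt{pq_0/n}$.*

*(b) Fix any dimensions and ranks satisfying (3.1), with $p_0\ge2$. No estimator is consistent along all regular sequences whose members have ranks $(p_0,q_0)$ or $(p_0-1,q_0)$ and satisfy $\lambda\ge(1-\epsilon)\sigma^2\sqrt{pq_0/n}$.*

The proof uses two facts about a $d\times\nu$ standard Gaussian matrix $Z$ with $d\to\infty$ and $d/\nu\to0$. The empirical spectral distribution of $(ZZ^\top-\nu I)/\sqrt{\nu d}$ converges to the semicircle law on $[-2,2]$ (Bai and Yin [22]). All singular values of $Z$ lie within $\sqrt d+u$ of $\sqrt\nu$ with probability at least $1-2e^{-u^2/2}$ [23, Theorem II.13]. The outlier calculation is of the kind used for long matrices in [9], here with a growing number of spikes.

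*Proof.* (a) Choose $\eta\in(0,1)$ and $\theta$ such that $1<\theta<\alpha:=(1+\epsilon)\sqrt{1-\eta}$, and put $h=\theta+1/\theta>2$.

*The pilot estimate.* Run Steps 1–3 on the first $\lfloor\eta n\rfloor$ images with $x=p\wedge q$, which tends to infinity by (3.1). For this subsample, $a=O(p/n)$ and $b=O(q/n)$. Put $P=P_T$ and $\hat Q=\mathrm{Col}^{\mathrm{III}}(P)$, and estimate $q_0$ by $|\hat Q|$.

With probability tending to 1, part (iv) of the proof of Theorem 1 supplies $V\perp P$ with $|V|\le\min(4s,p_0)$ and $A^\top(P+V)A\succeq I/2$. For every line $w\subset P_B$, (2.6) gives
$$\xi\le\Gamma(I_p,w)\le2\Gamma(P,w)+2\Gamma(V,w)\le2\Gamma(P,w)+24L(4s\sqrt a+\sqrt{bp_0}).$$
The last term is $o(\xi)$ by (3.2), so $H_2(P)\succeq(\xi/3)P_B$ for large $n$. Lemma 4 and (2.9) now give $|\hat Q|=q_0$ and $\|P_B^\perp\hat Q\|=o(1)$. As the dimensions are equal, $B^\top\hat QB\succeq(1-o(1))I$. By (1.2) and (2.2),
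$$H_1(\hat Q)\succeq(1-o(1))\lambda P_A,\qquad |\hat\sigma^2-1|=O\big(\sqrt{p/(nq)}\big)=o\big(\sqrt{p/(nq_0)}\big). \tag{3.3}$$
Condition on a pilot sample for which these conclusions hold.

*The row estimate.* Let $m+1$ be the number of remaining images and $\bar X$ their mean. Put $\nu=m|\hat Q|$ and $\Psi=\sum_i(X_i-\bar X)\hat Q(X_i-\bar X)^\top$, summed over these images. Estimate $p_0$ by the number of eigenvalues of $\Psi$ greater than
$$z=\hat\sigma^2(\nu+h\sqrt{\nu p})=\nu+(h+o(1))\sqrt{\nu p}.$$

Take $m$ orthonormal contrasts of the images and an orthonormal basis of $\hat Q$. In an orthonormal basis of $\mathbb R^p$ that begins with the columns of $A$, we then have
$$\Psi=\begin{pmatrix}YY^\top&YZ^\top\\ZY^\top&ZZ^\top\end{pmatrix},$$
where $Y$ is $p_0\times\nu$, and $Z$ is a $(p-p_0)\times\nu$ standard Gaussian matrix independent of $Y$. Write the eigenvalues of $ZZ^\top$ as $\nu+y_i\sqrt{\nu p}$. Then $\max_i|y_i|\le2+o_P(1)$, so $ZZ^\top\prec zI$ with probability tending to 1. On this event, the number of eigenvalues of $\Psi$ above $z$ equals the number of positive eigenvalues of the Schur complement
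$$Y(I+\Omega)Y^\top-zI_{p_0},\qquad \Omega=Z^\top(zI-ZZ^\top)^{-1}Z. \tag{3.4}$$
Set $\Omega=0$ off this event. It remains to show that (3.4) is positive definite.

Apply the centered form of Lemma 2(a) to the $p_0\times q$ images $A^\top X_i$, with $u=\sqrt{pp_0}$. This $u$ tends to infinity, is at least $p_0$, and is $o(p)$. With (3.3), we get
$$YY^\top\succeq\{\nu+(\alpha-o_P(1))\sqrt{\nu p}\}I. \tag{3.5}$$

The nonzero eigenvalues of $\Omega$ are $(1+o_P(1))\sqrt{\nu/p}\,(h-y_i)^{-1}$, uniformly in $i$. The integral of $(h-y)^{-1}$ against the semicircle law is $(h-\sqrt{h^2-4})/2=1/\theta$. Hence
$$\mathrm{tr}\,\Omega=(\theta^{-1}+o_P(1))\sqrt{\nu p},\qquad \|\Omega\|_F=O_P(\sqrt\nu),\qquad \|\Omega\|=O_P(\sqrt{\nu/p}).$$
Write $Y=(YY^\top)^{1/2}O^\top$ with $O^\top O=I_{p_0}$. The matrix $\Omega$ is orthogonally invariant in law and independent of $Y$. So $O^\top\Omega O$ has the law of $(G^\top G)^{-1/2}G^\top\Omega G(G^\top G)^{-1/2}$, where $G$ is an independent $\nu\times p_0$ standard Gaussian matrix. We have $\|G^\top G/\nu-I\|=o_P(1)$, while (1.4) and a net in $\mathbb R^{p_0}$ give
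$$\|G^\top\Omega G-(\mathrm{tr}\,\Omega)I\|=O_P(\sqrt{p_0}\|\Omega\|_F+p_0\|\Omega\|)=o_P(\sqrt{\nu p}).$$
It follows that $Y\Omega Y^\top\succeq(\theta^{-1}-o_P(1))\sqrt{p/\nu}\;YY^\top$. By (3.5), the smallest eigenvalue of (3.4) is at least
$$(\alpha+\theta^{-1}-h-o_P(1))\sqrt{\nu p}=(\alpha-\theta-o_P(1))\sqrt{\nu p},$$
which is positive with probability tending to 1.

(b) Use $\mathcal F(c,\kappa)$ with $c=(1-\epsilon)\sqrt{p/(nq_0)}$, and take $\kappa=\kappa_n$ so large that every sequence of members is regular with $s=1$. In (2.14) we have $c\to0$ and $\gamma/d\to(1-\epsilon)^2<1$, so $\mathrm E_0\mathcal L^2$ stays bounded. By (2.13), the largest error probability over the family stays away from zero. Choosing a worst member for each $n$ gives a sequence along which the estimator is inconsistent. $\square$

If $\xi/(\sigma^2\sqrt{pq/n})\to\infty$, Lemma 4 shows that $\hat Q=\mathrm{Col}^{\mathrm I}(I_p)$ already has dimension $q_0$ and satisfies (3.3). In that case the requirement involving $s$ can be dropped, and the exact threshold is attained in polynomial time.

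## 4 Discussion

The level $c=\sigma^2$ in [1] reflects the purpose of SURE. Keeping a core coordinate reduces reconstruction risk only when its signal variance exceeds the noise that it admits. Identifying the ranks requires much less, because the evidence for one row direction accumulates over $nq_0$ projected columns. Theorems 1 and 2 show that this evidence can be used, up to a constant factor, without knowing the column space.

The results have several limitations. Step 2 is an exhaustive search, and we obtain polynomial running time only in the cases described in Section 3. The computational gap found by Zhang and Xia [15] for tensor denoising suggests that some such restriction is needed, but we have not proved this. The constants $L_0$ and $D$ are not optimized and would need calibration before use on cryo-EM data. We have not treated the second stage of 2SDR, sample sizes below the order $p+q$, or three-dimensional volumes. Finally, the exact boundary remains open when both conditions in (2.5) are simultaneously near their limits.
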